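# Optimal Wireless Caching with the Same Multicast Cost in Both Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** AlHassoun, Alotaibi, El Gamal and El Gamal studied caching with $K$ users, $N\ge K$ files, unlimited memory and a costly placement phase. From the case where both phases use a shared medium, they concluded that coding does not help when the two phases have the same network architecture. We determine how far this conclusion extends, allowing arbitrary codes. Suppose a multicast to $r$ users costs in proportion to $r^\alpha$ in both phases, with $0<\alpha<1$. For $N\ge K(K+1)/2$ we find the exact optimal cost, which is attained by mixing two Maddah-Ali–Niesen schemes. For $K\ge3$, uncoded caching is then optimal only up to an explicit threshold on $\alpha$, asymptotic to $1/K$. For fixed $\alpha$ and every $N\ge K$, the largest coding gain over all placement prices is $(\alpha^\alpha(1-\alpha)^{1-\alpha}+o(1))K^{\alpha(1-\alpha)}$. Over all monotone multicast costs under which a broadcast cannot be emulated more cheaply, the largest gain lies between $\sqrt K/2$ and $(\sqrt K+1)/2$.

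## I. Introduction

Caching moves traffic from peak hours to off-peak hours, and coded caching [3] lets one peak-hour transmission serve several users. Most analyses limit the cache size and charge nothing for filling the caches. The authors of [1], [2] take the opposite view. Memory is unlimited, a placement multicast to $r$ users costs $\rho r^\alpha$ per bit, and delivery uses a shared medium. They optimize over mixtures of the Maddah-Ali–Niesen (MAN) schemes of [3]. Uncoded delivery is the best of these at $\alpha=0$, and both papers draw the conclusion that coding needs different architectures in the two phases.

In that model the shared medium is the only architecture the two phases can have in common. Here we let them share any architecture, and we optimize over all codes. We obtain three results.

- **The exact optimum.** For the cost $r^\alpha$ with $0<\alpha<1$, a mixture of two MAN schemes is optimal whenever $N\ge K(K+1)/2$. The same holds for all $N\ge K$ when placement is cheap enough (Theorem 1). For $K\ge3$ and $N\ge K(K+1)/2$, the conclusion of [1] survives exactly when $\alpha=1$ or $\alpha\le\alpha_K$, where $\alpha_K\sim1/K$ (Corollary 1).
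- **The size of the gain.** For fixed $0<\alpha<1$ and all $N\ge K$, the largest gain over uncoded caching grows as $K^{\alpha(1-\alpha)}$, and we find the leading constant (Theorem 2).
- **The most favorable architecture.** No common architecture, as defined in Section II, gives a gain above $(\sqrt K+1)/2$. One gives at least $\sqrt K/2$ (Theorem 3).

In the classical memory-limited problem, the MAN scheme is known to be optimal for $N\ge K$ under uncoded placement [4], [5]. For arbitrary placement, Yu, Maddah-Ali and Avestimehr [6] determined the tradeoff within a factor of $2.00884$ (see also [7]). They determined it exactly in several ranges, including cache sizes up to $N/K$ when $N\ge K(K+1)/2$. To our knowledge the general tradeoff is still open. Naderializadeh, Maddah-Ali and Avestimehr [8] considered delivery by multicast messages over a general network and proved optimality within a factor of $24$, for free and uncoded placement. We know of no earlier converse for arbitrary codes when both phases pay for the size of each multicast group.

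Our proof uses three existing ideas: the sequential decoding bound and its averaging from [6], bounding the messages heard by a subset of users as in [8], and the variation-diminishing property of the kernel $1/(s+z)$ [9]. The new step is to choose the subset at random, with a distribution that makes the bound tight on a prescribed edge of the MAN tradeoff.

## II. System Model

A service provider (SP) holds $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each. It serves $K$ users with unlimited caches, where $2\le K\le N$. We write $[n]=\{1,\dots,n\}$.

**Cost function:** A bit addressed to a nonempty set $S\subseteq[K]$ is received by exactly the users in $S$. It costs $c(S)>0$ during delivery and $\rho\,c(S)$ during placement, where $\rho>0$. Put
$$\lambda=\rho N .$$
We call $c$ an *architecture* if it is monotone under inclusion and
$$c([K])\le\sum_S v_S\,c(S)\quad\text{whenever } v_S\ge0 \text{ and } \sum_{S\ni k}v_S\ge1\text{ for all }k. \tag{1}$$
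If (1) failed, the SP could emulate a broadcast more cheaply by sending erasure-coded pieces to smaller groups.

The architecture is *symmetric* if $c(S)=c_{|S|}$, with $c_r$ nondecreasing and $c_r/r$ nonincreasing. These conditions imply (1). We set $c_0=0$. The main example is $c_r=r^\alpha$, which is a shared medium at $\alpha=0$ and time division at $\alpha=1$.

## III. Problem Formulation

### A. Placement Phase

The SP sends each set $S$ a message $Y_S$ of $y_SNF$ bits. This message may be any function of the library. The off-peak cost per file size is
$$R_o=\lambda P,\qquad P=\sum_Sc(S)\,y_S .$$

### B. Delivery Phase

Once the demands are announced, the SP sends each set $S$ a second message. It may be any function of the library and the demands, and its length may depend on the demands. Each user decodes its file from the messages it received in the two phases.

The peak cost $R_p$ is the largest delivery cost over all demand vectors, divided by $F$. Let $x_SF$ be the length of the delivery message to $S$, averaged over demand vectors with distinct entries. Then
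$$R_p\ge Q,\qquad Q=\sum_Sc(S)\,x_S .$$

The MAN scheme of type $t\in\{0,\dots,K\}$ splits every file equally among the $t$-subsets of users and places each piece at its subset. During delivery it sends each $(t+1)$-subset the XOR of the $t+1$ requested pieces that are each missing at exactly one of its members. For a symmetric architecture it achieves
$$P=c_t,\qquad R_p=Q=d_t:=\frac{K-t}{t+1}\,c_{t+1}\qquad(d_K=0). \tag{2}$$
Splitting the files among several types achieves every convex combination of these points.

### C. Optimization Problem

Let $R^*$ be the infimum of $\limsup\max\{R_o,R_p\}$ over sequences of schemes with $F\to\infty$ and error probability tending to zero for every demand vector. This is the objective of [2]. The optimal schemes of Theorem 1 have $R_o=R_p$, so they also minimize $R_p$ subject to $R_o\le R_p$, as required in [1].

In converse proofs we pass to a subsequence along which all $x_S$ and $y_S$ converge, and we use these symbols for the limits. The error terms from Fano's inequality vanish in this limit and are omitted.

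Let $R_u$ be the optimum over *uncoded* schemes, whose messages in both phases are lists of file bits. We call $R_u/R^*$ the *coding gain*. Broadcasting a fraction of every file during placement and unicasting the rest during delivery gives
$$\frac1{R_u}\ge\frac1{\sum_kc(\{k\})}+\frac1{\lambda\,c([K])}. \tag{3}$$

For symmetric architectures, (3) is an equality. Indeed, suppose an uncoded scheme gives the average user a fraction $\mu$ of the library. Then $P\ge\mu c_K$, because $c_r\ge rc_K/K$. Under distinct demands each missing requested bit must be sent separately, so $Q\ge(1-\mu)Kc_1$.

## IV. Main Results

Theorem 1 covers all finite positive combinations of the costs considered in [1] with exponents strictly between $0$ and $1$:
$$c_r=\sum_\ell\mu_\ell\,r^{\alpha_\ell},\qquad \mu_\ell>0,\quad0<\alpha_\ell<1. \tag{4}$$
For $1\le t\le K$, define
$$h_t=\frac{Kc_1-d_t}{c_t},\qquad \lambda_t=\frac{d_t}{c_t}.$$
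Set $\lambda_0=\infty$, and let $t^*$ be the largest maximizer of $h_t$. We call the pairs
$$(0,t^*),\ (t^*,t^*+1),\ \dots,\ (K-1,K)$$
*edges*. The numbers $\lambda_t$ decrease strictly to $\lambda_K=0$, so exactly one edge $(i,j)$ satisfies $\lambda_j\le\lambda<\lambda_i$.

**Theorem 1.** *Suppose that one of the following holds:*

*(a) $c$ has the form (4) and $N\ge K(K+1)/2$;*

*(b) $c_r=r^\alpha$ with $0<\alpha<1$, $N\ge K$ and $1+\rho N\le b_\alpha\sqrt K$, where $b_\alpha>0$ is a sufficiently small constant depending only on $\alpha$.*

*Then the optimum over all codes is attained by mixing the MAN types $i$ and $j$, and*
$$R^*=\frac{\lambda\,(c_jd_i-c_id_j)}{\lambda(c_j-c_i)+d_i-d_j}. \tag{5}$$

**Proof:** Since $\lambda_j\le\lambda<\lambda_i$, some mixture of types $i$ and $j$ has $\lambda P=Q$. Its cost is (5).

For the converse, it suffices to find $\beta_1,\beta_2>0$ and $V$ such that every scheme satisfies
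$$\beta_1Q+\beta_2P\ge V, \tag{6}$$
with equality at both $(P,Q)=(c_i,d_i)$ and $(P,Q)=(c_j,d_j)$. Then every scheme has $\max\{R_o,R_p\}\ge V/(\beta_1+\beta_2/\lambda)$, and the mixture meets this bound.

Subsections A and B develop the tools. Subsections C and D prove (6) under (a), and Subsection E treats (b).

### A. A bound for a random group of users

For $z>0$, define
$$\phi_z(s)=\frac s{s+z},\qquad 
\psi_z(s)=\frac K{1+z}-\frac{K-s}{1+s+z}=\Big(1+\frac K{1+z}\Big)\frac s{1+s+z},$$
and
$$L(z)=\sum_S\big[x_S\,\phi_z(|S|)+y_S\,\psi_z(|S|)\big].$$

**Claim 1.** *Every scheme with $N\ge K$ satisfies $L(z)\ge K/(2+z)$. If $N\ge K(K+1)/2$ or $z\ge3\sqrt K$, then $L(z)\ge K/(1+z)$.*

*Proof.* Relabel the users and the files by independent uniform permutations, and let user $k$ request $W_k$. Each entropy below is computed for fixed labels, divided by $F$, and averaged over the labels.

For a family $\mathcal A$ of user sets, let $Y_{\mathcal A}$ be the collection of their placement messages. Since the files are independent and randomly labelled, $I(Y_{\mathcal A};W_n\mid W_{[n-1]})$ is nondecreasing in $n$. Also $H(Y_{\mathcal A}\mid W_{[N]})=0$. Therefore
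$$\nu_n(\mathcal A)=\frac{H(Y_{\mathcal A}\mid W_{[n]})}{N-n},\qquad0\le n<N,$$
is nondecreasing in $n$, being the mean of the last $N-n$ of these mutual informations. This is Han's inequality.

For fixed $n$, the function $\nu_n$ is monotone, submodular and invariant under permutations of the users. We write $\nu_n(\mathcal A\mid\mathcal B)=\nu_n(\mathcal A\cup\mathcal B)-\nu_n(\mathcal B)$.

Let $\mathcal Z_k$ be the family of sets that meet $[k]$. Then $Z_k=Y_{\mathcal Z_k}$ is the joint cache of the first $k$ users. Put
$$g_k=I(Z_k;W_k\mid W_{[k-1]}),\qquad u_k=\nu_{k-1}(\mathcal Z_k),\qquad
\theta_k=\sum_Sy_S\Pr(S\text{ meets the first }k\text{ users}).$$
We have $g_k\le1$, $g_k\le u_k$ and $H(Z_k)\le N\theta_k$.

*Step 1: sequential decoding.* Let $X$ consist of the delivery messages received by the first $J$ users, where $J$ is fixed for now. For $k\le J$, the pair $(X,Z_k)$ determines $W_k$. Hence
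$$H(X\mid Z_k,W_{[k-1]})\ge1-g_k+H(X\mid Z_k,W_{[k]}).$$
Conditioning further on $Z_{k+1}$ and iterating, as in [6, Lemma 2], gives
$$\sum_Sx_S\Pr(S\text{ meets the first }J\text{ users})\ge H(X)\ge\sum_{k\le J}(1-g_k). \tag{7}$$

*Step 2: a random group size.* Give each user an independent exponential clock of rate $1$, and add a stopping clock of rate $z$. Order the users by their ringing times, and let $J$ count those that ring before the stopping clock. The order is uniform and independent of $J$.

Put $w_k=\Pr(J\ge k)$. Comparing clocks gives
$$\sum_kw_k=\frac K{1+z},\qquad 
\sum_k(k-1)w_k=\mathbb E\binom J2=\frac{K(K-1)}{(1+z)(2+z)},\qquad
\frac{w_{k+1}}{w_k}=\frac{K-k}{K-k+z}.$$

A set $S$ of size $s$ meets the first $J$ users with probability $\phi_z(s)$. The expected number of users that ring before both the stopping clock and all members of $S$ is $(K-s)/(1+s+z)$. It follows that $\sum_kw_k\theta_k=\sum_Sy_S\psi_z(|S|)$. Averaging (7) over $J$ now yields
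$$L(z)\ge\sum_kw_k(1-g_k+\theta_k). \tag{8}$$

*Step 3: the first bound.* Since $g_k\le N\theta_k/(N-k+1)$ and $g_k\le1$,
$$1-g_k\ge\frac{N-k+1}N(1-g_k)\ge1-\frac{k-1}N-\theta_k .$$
By (8),
$$L(z)\ge\frac K{1+z}-\frac{K(K-1)}{N(1+z)(2+z)}\ge\frac K{2+z}.$$

*Step 4: the second bound.* This step adapts the averaging of [6] to caches that share messages. For $1\le r<K$, let
$$\delta_r=\nu_r(\mathcal Z_r)-\nu_{r-1}(\mathcal Z_r)\ge0 .$$
Then
$$g_r=(N-r+1)u_r-(N-r)(u_r+\delta_r)=u_r-(N-r)\delta_r. \tag{9}$$
We show that
$$u_k\le\theta_k+k\sum_{r<k}\frac{\delta_r}r. \tag{10}$$

Fix $k$. For $r\le k$, split $\mathcal Z_r$ into two families:

- $\mathcal P_r$, the sets in $\mathcal Z_r$ that have exactly one element in $[k]$;
- $\mathcal V_r$, the sets in $\mathcal Z_r$ that have at least two elements in $[k]$.

Let $\mathcal P_0=\mathcal Z_0=\emptyset$, and put $\Phi_r(n)=\nu_n(\mathcal Z_r)-\nu_n(\mathcal V_r)=\nu_n(\mathcal P_r\mid\mathcal V_r)$.

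The family $\mathcal V_r$ is invariant under permutations of $[r]$. By submodularity, the function $q\mapsto\nu_n(\mathcal P_q\mid\mathcal V_r)$ is therefore concave on $\{0,\dots,r\}$, and it vanishes at $0$. Together with $\mathcal V_r\subseteq\mathcal V_{r+1}$, this gives, for $1\le r<k$,
$$\frac{\Phi_{r+1}(r)}{r+1}\le\frac{\nu_r(\mathcal P_r\mid\mathcal V_{r+1})}r\le\frac{\Phi_r(r)}r\le\frac{\Phi_r(r-1)+\delta_r}r. \tag{11}$$
The last inequality uses $\nu_r(\mathcal V_r)\ge\nu_{r-1}(\mathcal V_r)$.

Next, $\mathcal Z_{k-1}=\mathcal V_k\cup\mathcal P_{k-1}$, and the last increment of a concave function is at most its average increment. Using (11) repeatedly,
$$\nu_{k-1}(\mathcal Z_k)-\nu_{k-1}(\mathcal Z_{k-1})\le\frac{\Phi_k(k-1)}k\le\Phi_1(0)+\sum_{r<k}\frac{\delta_r}r .$$
Counting message lengths gives $\Phi_1(0)\le\nu_0(\mathcal P_1)\le\theta_k-\theta_{k-1}$, where $\theta_0=0$. For $k\ge2$ we also have $\nu_{k-1}(\mathcal Z_{k-1})=u_{k-1}+\delta_{k-1}$. Induction on $k$ proves (10).

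Combining (9), (10) and $g_K\le u_K$, we obtain
$$\sum_kw_k(g_k-\theta_k)\le\sum_{r<K}\frac{\delta_r}r\Big[\sum_{k>r}kw_k-r(N-r)w_r\Big].$$
By (8), it remains to check that every bracket is nonpositive.

If $N\ge K(K+1)/2$, then
$$\sum_{k>r}kw_k\le w_r\big(K(K+1)/2-r\big)\le(N-r)w_r .$$
If $z\ge3\sqrt K$, put $m=K-r$. Then
$$\sum_{k>r}\frac{kw_k}{w_r}\le\sum_{\ell\ge1}(r+\ell)\Big(\frac m{m+z}\Big)^{\ell}
=\frac{rm}z+\frac{m(m+z)}{z^2}\le rm\Big(\frac2z+\frac K{z^2}\Big)\le r(N-r).\qquad\blacksquare$$

### B. Mixing the bounds

A cost of the form (4) can be written, for every real $s>0$, as
$$c_s=\int_0^\infty\phi_z(s)\,p(z)\,dz,\qquad p(z)=\sum_\ell\mu_\ell\frac{\sin\pi\alpha_\ell}\pi\,z^{\alpha_\ell-1}. \tag{12}$$
The function $p$ is positive and decreasing. It is also log-convex, being a sum of log-convex functions.

For an interval $I\subseteq(0,\infty)$, let $\phi_I(s)$, $\psi_I(s)$ and $V_I$ be the integrals over $I$ of $\phi_z(s)$, $\psi_z(s)$ and $K/(1+z)$ against $p(z)\,dz$. The definition of $\psi_z$ gives
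$$\frac{K-s}{s+1}\,\phi_I(s+1)+\psi_I(s)=V_I. \tag{13}$$
If $N\ge K(K+1)/2$ or $\inf I\ge3\sqrt K$, then Claim 1 gives
$$\sum_S\big[x_S\phi_I(|S|)+y_S\psi_I(|S|)\big]\ge V_I. \tag{14}$$

**Claim 2.** *Let $\beta>0$, and let $G(s)$ be either $(\phi_I(s)-\beta c_s)/s$ or $(\psi_I(s)-\beta c_s)/s$. For any $0<s_1<s_2<s_3$, there are $A_1,A_3>0>A_2$ such that $\sum_\ell A_\ell G(s_\ell)\le0$. In particular, if $G$ vanishes at two consecutive positive integers, then $G\le0$ at all positive integers.*

*Proof.* In both cases $G(s)=\int_0^\infty f(z)\,p(z)\,(s+z)^{-1}dz$, where respectively
$$f(z)=\mathbf 1_I(z)-\beta
\qquad\text{or}\qquad
f(z)=\mathbf 1_I(z-1)\Big(1+\frac Kz\Big)\frac{p(z-1)}{p(z)}-\beta .$$
In the second formula the first term is read as $0$ when $z-1\notin I$.

By log-convexity, $p(z-1)/p(z)$ is nonincreasing on $z>1$. Thus, in both cases, $\{z:f(z)>0\}$ is an interval, possibly empty. Let $0\le a\le b\le\infty$ be its endpoints, taking $a=b=0$ if it is empty.

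Put $T(z)=(z-a)(z-b)$ if $b<\infty$, and $T(z)=a-z$ otherwise. Then $Tf\le0$ on $(0,\infty)$ and $T>0$ on $(-\infty,0)$. In the partial fraction expansion
$$\frac{T(z)}{\prod_\ell(z+s_\ell)}=\sum_\ell\frac{A_\ell}{z+s_\ell},\qquad 
A_\ell=\frac{T(-s_\ell)}{\prod_{m\ne\ell}(s_m-s_\ell)},$$
the coefficients have signs $+,-,+$. Integrating this identity against $f(z)p(z)\,dz$ proves the inequality.

For the last assertion, take the two zeros together with any other positive integer. That integer is $s_1$ or $s_3$. $\blacksquare$

### C. Cost limited regime: the edge $(0,t^*)$

Take $I=(0,\infty)$. By (12) and (13),
$$\phi_I(s)=c_s,\qquad V_I=Kc_1,\qquad \psi_I(s)=h_sc_s\quad(1\le s\le K).$$
Under (a), inequality (14) therefore gives
$$Q+h_{t^*}P\ge Kc_1,$$
with equality at types $0$ and $t^*$. This is (6) for the first edge.

We also record a fact that does not depend on $N$:
$$h_{t+1}<h_t\qquad\text{for }t^*\le t<K. \tag{15}$$
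For $t=t^*$, it holds by the definition of $t^*$. For $t>t^*$, apply Claim 2 to $G(s)=(\psi_I(s)-h_tc_s)/s$ at the points $t^*<t<t+1$. Since $G(t^*)>0$ and $G(t)=0$, we get $G(t+1)<0$.

### D. Architecture limited regime: the edges $(t,t+1)$

**Claim 3.** *For $t^*\le t<K$, there is a bounded nonempty interval $I=(z_1,z_2)$ such that*
$$\beta_1:=\frac{\phi_I(t+1)}{c_{t+1}}=\frac{\phi_I(t+2)}{c_{t+2}},\qquad
\beta_2:=\frac{\psi_I(t)}{c_t}=\frac{\psi_I(t+1)}{c_{t+1}} .$$

*Proof.* Let $e_s=s/c_s$. By (12), $1/e_s=\int_0^\infty p(z)(s+z)^{-1}dz$. This is strictly decreasing in $s$, and strictly log-convex by the Cauchy–Schwarz inequality. Hence
$$m_s=\frac{e_s}{e_{s+1}-e_s}$$
is positive and strictly increasing. Put
$$\xi_1=m_{t+1}-t-1,\qquad\xi_2=m_t-t-1<\xi_1,\qquad
\omega(z)=\frac{p(z)}{(t+1+z)(t+2+z)}.$$
Combining fractions shows that, for every interval $I$,
$$\frac{\phi_I(t+1)}{c_{t+1}}-\frac{\phi_I(t+2)}{c_{t+2}}=(e_{t+2}-e_{t+1})\int_I(\xi_1-z)\,\omega(z)\,dz, \tag{16}$$
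$$\frac{\psi_I(t)}{c_t}-\frac{\psi_I(t+1)}{c_{t+1}}=(e_{t+1}-e_t)\int_I(\xi_2-z)\Big(1+\frac K{1+z}\Big)\omega(z)\,dz. \tag{17}$$

For $I=(0,\infty)$, the left side of (16) is zero. Thus $\xi_1>0$, and the function
$$M(u)=\int_0^u(\xi_1-z)\,\omega(z)\,dz$$
increases strictly from $0$ on $(0,\xi_1)$ and then decreases strictly to $0$.

For $0<v<M(\xi_1)$, let $I_v=\{u:M(u)>v\}$. This is a bounded interval whose endpoints depend continuously on $v$, and (16) vanishes on it.

As $v\to0$, the interval increases to $(0,\infty)$. So (17) tends to $h_t-h_{t+1}$, which is positive by (15). As $v\to M(\xi_1)$, the interval shrinks to the point $\xi_1>\xi_2$, so (17) is eventually negative. Hence (17) vanishes for some $v$. $\blacksquare$

For this interval, Claim 2 gives
$$\phi_I(s)\le\beta_1c_s,\qquad\psi_I(s)\le\beta_2c_s\qquad\text{for all integers }s\ge1 .$$
Whenever (14) applies, it follows that $\beta_1Q+\beta_2P\ge V_I$. By (13) and Claim 3,
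$$\beta_1d_s+\beta_2c_s=V_I\qquad\text{for }s=t,\ t+1 .$$
This is (6), and part (a) is proved.

### E. Smaller libraries

Assume (b). It suffices to show that the relevant edge is one of those in Subsection D and that its interval has $z_1\ge3\sqrt K$. The constants implied below depend only on $\alpha$.

Since $h_t\le K/t^\alpha$ and $h_1\ge K(1-2^{\alpha-1})$, we have $t^*=O(1)$. Also $\lambda\ge\lambda_j\ge(K-j)/(j+1)$, which gives
$$j+1>\frac K{1+\lambda}\ge\frac{\sqrt K}{b_\alpha}.$$
For small $b_\alpha$, the edge is therefore $(t,t+1)$ with $t\ge t^*$ and $t\ge\sqrt K/b_\alpha-2$.

We now locate the interval. Here $m_s=1/((1+1/s)^{1-\alpha}-1)=s/(1-\alpha)+O(1)$, so both $\xi_1$ and $\xi_2$ equal $\alpha t/(1-\alpha)+O(1)$.

Let $\zeta$ be a random variable with density proportional to $\omega$ on $I$. The vanishing of (16) and (17) says that
$$\mathbb E\,\zeta=\xi_1,\qquad(1+\xi_2)\,\mathbb E\frac1{1+\zeta}=1+\frac{\xi_1-\xi_2}K .$$
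Put $U=(1+\zeta)/(1+\xi_1)$. Since $K>t$, we get $\mathbb EU=1$ and $\mathbb E[1/U]=1+O(1/t)$. Hence
$$\mathbb E\big[(U-1)^2/U\big]=O(1/t).$$

The density of $\zeta$ is decreasing, so its distribution function is concave on $[z_1,\infty)$. Jensen's inequality gives $\Pr(\zeta\le\xi_1)\ge1/2$. Concavity then gives $\Pr(\zeta\le(z_1+\xi_1)/2)\ge1/4$. On this last event,
$$\frac{(U-1)^2}U\ge\Big(\frac{\xi_1-z_1}{2(1+\xi_1)}\Big)^2 .$$
It follows that $z_1=\alpha t/(1-\alpha)+O(\sqrt t)$. This is at least $3\sqrt K$ when $b_\alpha$ is small enough, which completes the proof of Theorem 1. $\blacksquare$

### F. When uncoded caching is optimal

We will use the cut-set bound. For every $B\subseteq[K]$ and every $N\ge K$,
$$\sum_{S\cap B\ne\emptyset}\big(x_S+|B|\,y_S\big)\ge|B|. \tag{18}$$
To see this, let $Z$ be the joint cache of the users in $B$. By Han's inequality, the mutual information between $Z$ and $|B|$ distinct random files is on average at most $|B|H(Z)/N$. The delivery messages received by $B$ must supply the rest of those files.

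**Corollary 1.** *Let $c_r=r^\alpha$ with $0\le\alpha\le1$, let $\rho>0$, and let $N\ge K(K+1)/2$. For $K=2$, uncoded caching is optimal among all codes. For $K\ge3$, it is optimal if and only if $\alpha\le\alpha_K$ or $\alpha=1$, where $\alpha_K$ is the unique root in $(0,1)$ of*
$$(1-1/K)^\alpha+K^{\alpha-2}=1 .$$
*Moreover, $K\alpha_K\to1$ as $K\to\infty$. The "only if" part holds for every $N\ge K$.*

*Proof.* For $\alpha=0$, use (18) with $B=[K]$. For $\alpha=1$, sum (18) over the singletons. In both cases $Q/K+P/c_K\ge1$, so $R^*=R_u$.

Let $0<\alpha<1$. If $h_{K-1}\le h_K$, then $t^*=K$ by (15), and (5) equals $R_u$. If $h_{K-1}>h_K$, then type $K-1$ lies strictly below the segment joining types $0$ and $K$. Mixing it with one of these two types gives $R^*<R_u$, for every $\rho>0$ and every $N\ge K$.

The inequality $h_{K-1}\le h_K$ is equivalent to $f(\alpha)\ge1$, where $f(\alpha)=(1-1/K)^\alpha+K^{\alpha-2}$. The function $f$ is strictly convex, with $f(0)>1$, $f(1)=1$ and
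$$Kf'(1)=\ln K-(K-1)\ln\frac K{K-1}.$$
This derivative is zero for $K=2$ and positive for $K\ge3$, which gives the stated ranges. Finally, for fixed $a>0$ we have $f(a/K)=1+(1-a+o(1))/K^2$, so $K\alpha_K\to1$. $\blacksquare$

### G. The size of the coding gain

**Theorem 2.** *Let $c_r=r^\alpha$ with $0<\alpha<1$, and put $\tau=K/(1+\lambda)$. For every $N\ge K$ and $\rho>0$,*
$$\Big(1-\frac1{\alpha\tau}\Big)\lambda\tau^\alpha\le R^*\le\lambda\tau^\alpha. \tag{19}$$
*As $K\to\infty$ with $\alpha$ fixed, uniformly in $N\ge K$,*
$$\sup_{0<\rho\le1}\frac{R_u}{R^*}=\big(\alpha^\alpha(1-\alpha)^{1-\alpha}+o(1)\big)K^{\alpha(1-\alpha)} .$$

**Proof:** Mix the types $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$ so that the mean type is $\tau$. Concavity gives $R_o\le\lambda\tau^\alpha$. Both types satisfy $t+1\ge\tau$, so $R_p\le(K-\tau)\tau^{\alpha-1}=\lambda\tau^\alpha$.

For the converse, take the tangent to $s^{1-\alpha}$ at $s=\tau+1$:
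$$s^{1-\alpha}\le\beta(s+z),\qquad \beta=(1-\alpha)(\tau+1)^{-\alpha},\qquad z=\frac{\alpha(\tau+1)}{1-\alpha}.$$
It implies $\phi_z(s)\le\beta c_s$ and $\psi_z(s)\le\beta\big(1+K/(1+z)\big)c_s$. The first bound of Claim 1 then gives
$$\frac K{2+z}\le\beta R^*\Big[1+\frac1\lambda\Big(1+\frac K{1+z}\Big)\Big]
=R^*\,\frac{(1+\lambda)(\tau+1)^{1-\alpha}}{\lambda(1+z)} .$$
Equivalently,
$$R^*\ge\frac{1+z}{2+z}\,(1+1/\tau)^{\alpha-1}\,\lambda\tau^\alpha. \tag{20}$$
The first two factors lie in $[0,1]$. They are at least $1-(1-\alpha)/(\alpha\tau)$ and $1-(1-\alpha)/\tau$, respectively. This proves (19).

Now put $\eta=K^{\alpha-1}$. By the equality case of (3),
$$\frac{R_u}{\lambda\tau^\alpha}=\frac{(1+\lambda)^\alpha}{1+\eta\lambda}.$$
For large $K$, the right side is maximized at $1+\lambda=\alpha(1-\eta)/((1-\alpha)\eta)$, which corresponds to $0<\rho\le1$. The maximum is
$$\alpha^\alpha(1-\alpha)^{1-\alpha}(1-\eta)^{\alpha-1}K^{\alpha(1-\alpha)} .$$
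Since $R^*\le\lambda\tau^\alpha$, this is a lower bound on the largest gain.

When $\tau\ge\ln K$, (19) shows that it is also an upper bound on the gain, up to a factor $1+o(1)$. When $\tau<\ln K$, (20) gives $R^*\ge(K-\tau)/(2(\tau+1)^{1-\alpha})$. Since $R_u\le K$, the gain is then only $O(\ln K)$. $\blacksquare$

Power laws thus give gains of order at most $K^{1/4}$ for fixed $\alpha$. Other architectures give more.

**Theorem 3.** *Let $N\ge K\ge2$. Every architecture, symmetric or not, and every $\rho>0$ satisfy*
$$\frac{R_u}{R^*}\le\frac{\sqrt K+1}2 .$$
*There are a symmetric architecture and a $\rho\in(0,1]$ for which $R_u/R^*\ge\sqrt K/2$.*

**Proof:** Consider any scheme of cost $R$, so that $Q\le R$ and $P\le R/\lambda$. By (18) for singletons, the weights $x_S+y_S$ satisfy the hypothesis of (1). Hence
$$\lambda\,c([K])\le\lambda(Q+P)\le(1+\lambda)R .$$

Next, let $B_u=\{k:c(\{k\})>u\}$. Integrating (18) over $u$ and using monotonicity,
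$$\sum_kc(\{k\})=\int_0^\infty|B_u|\,du\le\sum_S(x_S+Ky_S)\max_{k\in S}c(\{k\})\le Q+KP\le\Big(1+\frac K\lambda\Big)R .$$
Substituting both bounds into (3) gives
$$\frac R{R_u}\ge\frac\lambda{\lambda+K}+\frac1{1+\lambda}
=1-\frac{K-1}{\lambda+K/\lambda+K+1}\ge1-\frac{K-1}{(\sqrt K+1)^2}=\frac2{\sqrt K+1}.$$

For the example, take
$$n=\lfloor\sqrt K\rfloor,\qquad c_r=\max\{1,r/n\},\qquad\lambda=\frac{K-n}n .$$
Then $0<\rho\le1$, and by (2) the MAN scheme of type $n$ has $R_o=R_p=\lambda$. Therefore
$$\frac{R^*}{R_u}\le\lambda\Big(\frac1K+\frac n{\lambda K}\Big)=\frac{K/n+n-1}K\le\frac2{\sqrt K}.$$
The last step uses $K/n+n=2\sqrt K+(\sqrt K-n)^2/n\le2\sqrt K+1$. $\blacksquare$

For comparison, the most dissimilar pair of architectures in [1] is time-division placement with shared-medium delivery. There, the largest gain of MAN mixtures over uncoded caching is
$$\max_t\ \frac{K}{(K-t)/(t+1)+t}=\Big(\frac12+o(1)\Big)\sqrt K .$$
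To first order, a single architecture used in both phases can give the same gain.

## V. Numerical Results

The threshold in Corollary 1 is $\alpha_3\approx0.59$, $\alpha_5\approx0.30$ and $\alpha_{10}\approx0.13$.

The following table takes $c_r=\sqrt r$. The types, $R^*$ and the gain come from Theorem 1 and assume $N\ge K(K+1)/2$. The last column comes from (19) and holds for every $N\ge K$.

| $K$ | $\rho N$ | Types | $R_u$ | $R^*$ | Gain | Bounds on $R^*$ |
|---|---|---|---|---|---|---|
| $100$ | $9$ | $9,\,10$ | $47.4$ | $27.8$ | $1.70$ | $[22.7,\ 28.5]$ |
| $10^4$ | $99$ | $99,\,100$ | $4975$ | $988$ | $5.04$ | $[970,\ 990]$ |

For $K=100$, the example in Theorem 3 has gain at least $100/19\approx5.26$, while no architecture exceeds $5.5$.

## VI. Conclusion

Using the same architecture in both phases does not make coding useless. For power-law costs with $K\ge3$ and $N\ge K(K+1)/2$, uncoded caching is optimal only at time division and within about $1/K$ of the shared medium. For the remaining exponents, two MAN types attain the optimum over all codes. Across all architectures, the largest coding gain is $\sqrt K/2$ to within an additive $1/2$.

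We have not determined the exact optimum for $K\le N<K(K+1)/2$ and $0<\alpha<1$ outside the range of Theorem 1(b). Our converse also does not settle the model of [1] for $\alpha>0$, where the two architectures differ.
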